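# Gaussian Worst-Case Gap Between Noncooperative and Cooperative Energy Generation and Storage in the Smart Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simulations of day-ahead demand-side management suggest that selfish and cooperative users produce the same demand curve. In this paper, we determine how far this equivalence holds slot by slot. We consider $N$ users with load range $\zeta$, $H$ time-slots, monomial tariffs, batteries with arbitrary leakage rates, and generators with linear costs and prescribed total output. Under a mild lower bound on the aggregate load, we prove that the relative gap between any Nash equilibrium load and the cooperative load has Gaussian tails when time-slots are weighted by their share of the grid expense. Up to an explicit error, a small gap is also dominated by a Gaussian variable for every convex Lipschitz penalty. We then construct deterministic instances that attain this Gaussian law asymptotically, in which selfish lossless batteries distort a perfectly flat demand curve. For a time-invariant tariff and a flat, sufficiently high cooperative load, the worst-case peak excess is of order $\zeta\min\{H,\sqrt{N\ln(2+H/\sqrt N)},N\}$, and we find the leading constant in two regimes. The known Euclidean estimate gives order $\zeta\sqrt{NH}$.**

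***Index Terms*—Demand-side management, distributed storage, game theory, peak load, smart grid, Stein's method.**

## I. Introduction

Demand-side management (DSM) is largely motivated by the peak of the demand curve, which determines how much generation and transmission capacity must be built. Households with batteries and small generators can lower this peak, but they operate their devices to lower their own bills. A grid operator therefore needs to know how far the resulting load can be, in each time-slot, from the load that cooperation would produce.

Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa [1] formulated both the noncooperative and the cooperative problem and gave a distributed algorithm for each. In their experiments with a quadratic tariff, the two approaches flattened the demand curve equally well. They report this as a surprising numerical finding and do not bound the difference.

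Several results explain part of this finding. Equilibria of large homogeneous vehicle fleets fill the demand valley [2], and Nash equilibria approach price-taking equilibria as the population grows [3], [4]. Under monomial tariffs, price-taking equilibria are socially optimal [5]. The closest quantitative result we know is [4, Th. 1], as applied in [5]. For $N$ users with load range $\zeta$ and $H$ time-slots, it gives

$$\|\mathbf L-\mathbf L^\star\|_2\le \zeta\sqrt{2\chi NH},\tag{1}$$

where $\mathbf L$ and $\mathbf L^\star$ are the equilibrium and cooperative loads, and $\chi$ is the ratio of the largest to the smallest tariff slope. This estimate allows the whole gap to be concentrated in one time-slot. More recent work studies the welfare ratio of strategic batteries [6], [7], peaks under peak-based charges [8], and the distance between equilibria with different packet sizes in polymatroid games [9]. To our knowledge, the worst-case distribution of the Nash–cooperative gap over time has not been determined.

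In this paper, we show that this worst case is Gaussian, although the model contains no randomness. We assume monomial tariffs and the devices of [1], with linear production costs and prescribed total production. Our contributions are the following.

(i) Under a mild lower bound on the load, the expense-weighted relative gap satisfies a Gaussian tail bound (Theorem 1). When its variance parameter is small, it also satisfies a Gaussian comparison for all convex Lipschitz penalties (Theorem 2). Both results allow arbitrary, user-dependent leakage.

(ii) When $N\to\infty$ and $H/\sqrt N\to\infty$, selfish batteries can turn a flat demand curve into one whose values are asymptotically Gaussian with standard deviation $\zeta\sqrt N/4$ (Theorem 3). This matches (i). The instances have unique equilibrium loads and satisfy the tariff conditions of [1].

(iii) For a time-invariant tariff and a flat, sufficiently high cooperative load, we determine the order of the worst-case peak excess for all large $N$ and all $H\ge3$ (Theorem 4). It is asymptotic to $\zeta H/2$ if $1\ll H\ll\sqrt N$. It is asymptotic to $\zeta\sqrt{(N/8)\ln(H/\sqrt N)}$ if $H\gg\sqrt N$ and $\ln H\ll N$.

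Thus the equivalence observed in [1] does not hold exactly. However, in the setting of (iii), the factor $\sqrt H$ that (1) gives for the peak can be replaced by $\sqrt{\ln H}$. This improvement is false for arbitrary convex strategy sets (Example 4.1).

Our proofs draw on several known ideas. We decompose differences of schedules into elementary vectors [10]; related exchange arguments prove uniqueness of equilibria in [11]. Testing optimality conditions against nonlinear monotone functions is the idea behind complete accretivity [12]. Bounding each player's market power by a scalar maximization is standard in splittable congestion games [13]. The passage from the resulting inequalities to Gaussian bounds follows Stein's method [14]–[16].

Section II describes the model. Section III states the upper bounds, and Section IV gives the matching constructions. Section V evaluates the bounds and Section VI concludes. All proofs are in the appendices.

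## II. Smart Grid Model

### A. Demand-Side Model

There are $N$ active users and $H$ time-slots. User $n$ has a given net consumption $e_n(h)$, produces $g_n(h)$, and charges $s_n(h)$ into a battery, with negative values meaning discharge. The user's load is

$$l_n(h)=e_n(h)-g_n(h)+s_n(h)\tag{2}$$

and must lie in $[-l_n^{(\min)},l_n^{(\max)}]\subseteq[-\zeta^{(\min)},\zeta^{(\max)}]$, where $\zeta^{(\min)}\ge0$ and $\zeta^{(\max)}>0$. We set $\zeta\triangleq\zeta^{(\min)}+\zeta^{(\max)}$. The aggregate load is $L(h)=L^{(\mathcal P)}(h)+\sum_n l_n(h)$, where $L^{(\mathcal P)}(h)$ is the given load of the passive users.

### B. Energy Production and Storage Model

Generators satisfy $0\le g_n(h)\le g_n^{(\max)}$ and

$$\sum_{h=1}^H g_n(h)=\gamma_n.\tag{3}$$

Batteries have a given initial charge $q_n(0)$ and evolve as

$$q_n(h)=\alpha_nq_n(h-1)+s_n(h),\qquad 0<\alpha_n\le1,\tag{4}$$

subject to $0\le q_n(h)\le c_n$, $s_n(h)\le s_n^{(\max)}$, and $|q_n(H)-q_n(0)|\le\epsilon_n$. A user may own either device or both. Every user is assumed to have a feasible schedule.

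### C. Energy Cost and Pricing Model

User $n$ pays $\sum_h C_h(L(h))\,l_n(h)$ plus a production cost. We make three assumptions.

(A1) The tariff is $C_h(x)=K_hx^a$, with $K_h>0$ and $a\ge1$.

(A2) The production cost is $\eta_n\sum_h g_n(h)$, which is constant by (3).

(A3) Every feasible aggregate load satisfies $L(h)>a\zeta^{(\min)}$.

The experiments in [1] use such tariffs and linear production costs, but let the total output vary in an interval. Our upper bounds cover that case whenever each generator has the same total output at the two solutions, for example when it exhausts its budget at both. Indeed, fixing that output preserves both solutions.

Some restrictions of this kind are needed. If the output is free and $\eta_n$ lies strictly between the private and the social marginal prices at all feasible loads, selfish users produce nothing and cooperative users produce at full output. The gap is then linear in $N$. For the failure of nonmonomial tariffs with convex strategy sets, see [5, Th. 2].

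### D. The Two DSM Approaches

At a *Nash equilibrium* (NE), no user can lower their expense unilaterally. A *cooperative solution* minimizes the total expense, which equals $\sum_hK_hL(h)^{a+1}$ up to a constant. Its aggregate load is unique by strict convexity.

From now on, $l_n,L$ refer to an arbitrary NE and $l_n^\star,L^\star$ to a cooperative solution. Define

$$m_n(h)\triangleq C_h(L(h))+C_h'(L(h))\,l_n(h),\qquad p(h)\triangleq C_h(L^\star(h)).$$

Both are positive by (A3). The social marginal price is $(a+1)p(h)$. Hence every feasible load $\tilde l$ of user $n$ satisfies the first-order conditions

$$\sum_h m_n(h)\big(\tilde l(h)-l_n(h)\big)\ge0,\qquad \sum_h p(h)\big(\tilde l(h)-l_n^\star(h)\big)\ge0.\tag{5}$$

## III. Gaussian Upper Bounds

### A. Exchange Inequality

We call $F:\mathbb R\to\mathbb R$ *admissible* if both $F(x)$ and $\mathrm e^{-ax}F(x)$ are nondecreasing. The admissible functions include:

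- $\mathrm e^{\theta x}$ for $\theta\ge a$;
- every nonpositive nondecreasing function;
- every translate of an admissible function.

*Lemma 1:* Under (A1)–(A3), every user $n$ and every admissible $F$ satisfy

$$\sum_h p(h)\,F\!\left(\frac1a\ln\frac{m_n(h)}{p(h)}\right)\big(l_n(h)-l_n^\star(h)\big)\le0.\tag{6}$$

*Proof:* See Appendix I-A.

The cases $F(x)=\mathrm e^{ax}$ and $F(x)=-1$ follow from (5) for any convex strategy set. The other cases use the structure of (2)–(4).

### B. Distribution of the Gap

We weight each time-slot by its share of the cooperative grid expense,

$$\mu(h)\triangleq\frac{p(h)L^\star(h)}{\sum_jp(j)L^\star(j)},\qquad \langle f\rangle\triangleq\sum_h\mu(h)f(h),$$

and write $\mu\{\cdot\}$ for the total weight of a set of time-slots. We measure the gap by

$$u(h)\triangleq\ln\frac{L(h)}{L^\star(h)},\qquad \rho(h)\triangleq\frac{L(h)-L^\star(h)}{\max\{L(h),L^\star(h)\}},$$

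which agree to first order. Let $L^{(\min)}$ be any number with $a\zeta^{(\min)}<L^{(\min)}\le\min_hL(h)$, and set

$$\delta\triangleq\frac{\zeta}{L^{(\min)}-a\zeta^{(\min)}},\qquad \sigma\triangleq\frac{\delta\sqrt N}{4}.\tag{7}$$

*Theorem 1:* Under (A1)–(A3), every NE satisfies, for all $t>0$ and each choice of sign,

$$\mu\{\pm\rho\ge a\sigma^2+t\}\le\exp\left(-\frac{t^2}{2\sigma^2}\right).\tag{8}$$

In particular, for every time-slot $h$,

$$|\rho(h)|\le a\sigma^2+\sigma\sqrt{2\ln(1/\mu(h))}.\tag{9}$$

*Proof:* See Appendix I-B.

*Theorem 2:* Suppose that (A1)–(A3) hold and that $a\sigma^2\le1/9$. Let $Z$ be a standard normal variable. Then every NE and every convex 1-Lipschitz function $\psi$ satisfy

$$\langle\psi(u/\sigma)\rangle\le\mathbb E\,\psi(Z)+\frac{4}{3\sqrt N}+5a\sigma.\tag{10}$$

*Proof:* See Appendix I-C.

*Remark 2.1:* The right-hand sides of (8) and (10) do not depend on the horizon, the coefficients $K_h$, the device sizes, or the leakage rates. Neither theorem requires the game to be monotone or the NE to be unique.

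## IV. Worst-Case Demand Curves

We call an instance *flat* if $K_h=K$ and $L^\star(h)=L_0$ for all $h$, where $N\ge2$ and

$$L_0\ge2aN\zeta.\tag{11}$$

In a flat instance, $\mu(h)=1/H$ and every feasible aggregate load is within $N\zeta$ of $L_0$. It follows that (A3) holds and that $C_h'\ge N\zeta C_h''$ at all feasible loads. The latter is the convergence condition [1, eq. (28)], which implies the existence condition [1, eq. (22)].

A flat instance is *plain* if it also has the following properties:

(i) There are no generators. All users have link capacities $\zeta^{(\min)},\zeta^{(\max)}$ and identical lossless batteries, which start and end empty.

(ii) Leaving all batteries idle is feasible and gives the load $L_0$ in every time-slot.

(iii) The passive load is positive and stays within $\zeta$ of a constant.

(iv) All Nash equilibria have the same loads.

Any unevenness in the equilibrium demand of a plain instance is therefore caused by selfish storage. In the results below, $a,\zeta^{(\min)},\zeta^{(\max)}$ are fixed, while $L_0$ may vary with $N$ and $H$ subject to (11).

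### A. Staircase Construction

*Lemma 2:* Let $N\ge2$, $G=\lfloor N/2\rfloor$, $0<\Delta<\zeta$, and

$$V\triangleq\frac{G(\zeta-\Delta)/2-\zeta}{\Delta}.$$

Let $k\ge1$, and let $w_0\ge w_1\ge\dots\ge w_k\ge1$ be integers such that $w_0+2\sum_{i=1}^kw_i=H$ and

$$\sum_{j=i}^kjw_j\le Vw_i,\qquad i=1,\dots,k.\tag{12}$$

Then, for every $L_0$ satisfying (11), there is a plain instance whose equilibrium load equals $L_0+i\Delta$ in exactly $w_{|i|}$ time-slots, for each $i=-k,\dots,k$.

*Proof:* See Appendix II-A.

The load in this instance descends a staircase. Two groups of users take turns charging on one step and discharging on the next. Each user accepts the slight fall in the unit price because the transfer smooths their own load, and hence their effect on the price. By passing energy from group to group, the users sustain a total load difference much larger than $\zeta$.

*Theorem 3:* Let $N\to\infty$ and $H/\sqrt N\to\infty$. There are plain instances in which the empirical distribution of

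$$\frac{L(h)-L_0}{\zeta\sqrt N/4},\qquad h=1,\dots,H,$$

converges weakly to the standard normal distribution. Moreover, with $L^{(\min)}=\min_hL(h)$, we have $\langle\psi(u/\sigma)\rangle\to\mathbb E\,\psi(Z)$ for every Lipschitz function $\psi$.

*Proof:* See Appendix II-B.

*Remark 3.1:* The error terms in (10) vanish along this sequence. One family of instances is thus asymptotically worst for all convex Lipschitz penalties simultaneously. In particular, the constant $1/4$ in (7) cannot be lowered in Theorem 1 or Theorem 2.

### B. Peak Load Analysis

For a given $L_0$, let $P(N,H)$ be the supremum of $\max_hL(h)-L_0$ over all flat instances and their Nash equilibria. These instances may contain generators and batteries with different leakage rates.

*Theorem 4:* Suppose that (A1), (A2), and (11) hold.

(a) For all sufficiently large $N$ and all $H\ge3$, with absolute implied constants,

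$$P(N,H)=\Theta\left(\zeta\min\left\{H,\ \sqrt{N\ln\big(2+H/\sqrt N\big)},\ N\right\}\right).$$

(b) If $H\to\infty$ and $H=o(\sqrt N)$, then $P(N,H)=(1+o(1))\,\zeta H/2$.

(c) If $N\to\infty$, $H/\sqrt N\to\infty$, and $\ln H=o(N)$, then

$$P(N,H)=(1+o(1))\,\zeta\sqrt{\frac N8\ln\frac{H}{\sqrt N}}.$$

In each case, plain instances achieve the lower bound.

*Proof:* See Appendix II-C.

*Example 4.1:* The framework of [1] also admits arbitrary compact convex strategy sets, for which Theorem 4 fails. Take $a=1$, $K_h=1$, $N$ even, and $H$ odd with $3\le H\le N$. Let $\bar l=(\zeta^{(\max)}-\zeta^{(\min)})/2$ and

$$Q=\frac{\zeta N(H-1)}{4\sqrt{H(N+1)}}.$$

Set $D(1)=Q$ and $z_n(1)=0$. For $h\ge2$, set $D(h)=-Q/(H-1)$ and $z_n(h)=(-1)^{n+h}$. User $n$ chooses $t_n\in[0,1]$ and has load

$$l_n=\bar l-\frac{\zeta z_n}{2}+t_nd_n,\qquad d_n=\frac DN+\frac{\zeta z_n}{4}.$$

The link limits hold because $Q/N\le\zeta/4$. Let the passive load be $L_0-N\bar l$. Since each $d_n$ sums to zero over time, the cooperative load is $L_0$.

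When all $t_n=1$, the derivative of each user's convex expense with respect to $t_n$ is

$$\frac{N+1}{N^2}\|D\|_2^2-\frac{(H-1)\zeta^2}{16}=0.$$

This profile is therefore an NE. Its peak excess is $Q\sim\zeta\sqrt{NH}/4$ as $H\to\infty$.

## V. Evaluation of the Bounds

The setup of [1, Sec. V] has $N=120$, $H=24$, $a=2$, $\zeta^{(\min)}=1$ kWh, and $\zeta^{(\max)}=1.5$ kWh. Aggregate loads lie between 300 and 800 kWh, and the tariff coefficient is 1.5 times larger during the 16 daytime slots. These values give $\sigma<0.023$ and $\mu(h)\ge1/607$.

Suppose that each generator has the same total output at both solutions. Then (9) bounds $|\rho(h)|$ by 8.4% in every time-slot, which is less than 68 kWh. The bound falls to 6% in time-slots with $\mu(h)\ge1/24$. In comparison, (1) with $\chi=4$ gives about 379 kWh, which exceeds the trivial bound $N\zeta=300$ kWh.

For a lower bound with the same $N,H,a$, and link capacities, take $L_0=1200$ kWh to satisfy (11). The choice $\Delta=1.45$ kWh gives $V=20$, and

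$$(w_0,\dots,w_7)=(2,2,2,2,2,1,1,1)$$

satisfies (12). The equilibrium load then falls from $L_0+10.15$ kWh to $L_0-10.15$ kWh over the day, although it is flat when the batteries are idle. For this instance, (9) bounds the peak excess by 17.8 kWh.

## VI. Conclusions

In this paper, we have quantified the equivalence between selfish and cooperative DSM for monomial tariffs, leaky batteries, and generators with linear costs and prescribed output. The expense-weighted gap has Gaussian tails, and lossless batteries attain the Gaussian law asymptotically. For flat instances, this determines the order of the worst-case peak and its leading constant in two regimes. The constants for $H=\Theta(\sqrt N)$ and for $\ln H=\Omega(N)$ remain open. Our constructions use initially empty batteries of sufficient size, so prescribed capacities or initial charges may permit smaller bounds.

## Appendix I: Gaussian Upper Bounds

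### A. Proof of Lemma 1

Fix a user and collect the variables $l_n(h),g_n(h),s_n(h),q_n(h)$, $h=1,\dots,H$, in a vector $\mathbf x$. The feasible set is defined by bounds on individual coordinates and by the equations (2)–(4). Let $\mathbf B$ be the matrix of these equations. Every column of $\mathbf B$ has at most two nonzero entries, and each column associated with a load $l_n(h)$ has exactly one.

A nonzero vector of $\ker\mathbf B$ is *elementary* if its support is minimal. We use the following result of [10]: every vector in a subspace is a sum of elementary vectors of that subspace, each of whose nonzero coordinates has the same sign as the corresponding coordinate of the original vector.

We first show that an elementary vector has at most two nonzero load coordinates. Suppose its support has $j$ elements, of which $j'$ are loads. By minimality, the corresponding columns have rank $j-1$, so they meet at least $j-1$ rows. Each such row contains at least two nonzero entries in these columns, since the vector lies in the kernel. Counting entries gives $2(j-1)\le2j-j'$, and hence $j'\le2$.

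Now decompose $\mathbf x-\mathbf x^\star$ as above, and let $\boldsymbol\xi$ be a summand with load coordinates $\xi(h)$. Both $\mathbf x-\boldsymbol\xi$ and $\mathbf x^\star+\boldsymbol\xi$ satisfy the equations and lie coordinatewise between $\mathbf x$ and $\mathbf x^\star$. They are therefore feasible, and (5) gives

$$\sum_hm_n(h)\xi(h)\le0\le\sum_hp(h)\xi(h).$$

Since $m_n$ and $p$ are positive, there are two possibilities. Either all load coordinates vanish, or the nonzero ones are $\xi(h)=f>0$ and $\xi(h')=-f'<0$, with

$$m_n(h)f\le m_n(h')f',\qquad p(h)f\ge p(h')f'.$$

For $m,p>0$, put $x=a^{-1}\ln(m/p)$ and

$$\Phi(m,p)\triangleq pF(x)=m\,\mathrm e^{-ax}F(x).$$

This function is positively homogeneous of degree one. By admissibility, it is nondecreasing in $m$ and nonincreasing in $p$. Consequently,

$$f\,\Phi\big(m_n(h),p(h)\big)=\Phi\big(m_n(h)f,p(h)f\big)\le\Phi\big(m_n(h')f',p(h')f'\big)=f'\,\Phi\big(m_n(h'),p(h')\big).$$

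Thus $\sum_h\Phi(m_n(h),p(h))\xi(h)\le0$ for every summand. Adding these inequalities proves (6). $\square$

### B. Proof of Theorem 1

We need the following scalar estimates.

*Lemma 3:* Let $I$ be an interval of length $\delta$, and let $y:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz.

(a) For every $\theta>0$, there are constants $y_+,y_-$ such that, for all $t,t'\in I$,

$$\big(1-\mathrm e^{\theta(y(t)-y_+)}\big)(t-t')\le\frac{\theta\delta^2}{16},\qquad \big(\mathrm e^{-\theta(y(t)-y_-)}-1\big)(t-t')\le\frac{\theta\delta^2}{16}.$$

(b) Let $y_0$ be the value of $y$ at the midpoint of $I$. If $\varphi$ is nondecreasing and $\varphi'$ is $B$-Lipschitz, then, for all $x\in\mathbb R$ and $t,t'\in I$,

$$\big(\varphi(x)-\varphi(x+y(t)-y_0)\big)(t-t')\le\frac{\delta^2}{16}\varphi'(x)+\frac{B\delta^3}{108}.$$

*Proof:* Translate so that $I=[-\delta/2,\delta/2]$.

For (a), set $t_0=\theta\delta^2/32$, $y_+=y(t_0)$, and $w=|t-t_0|$. The case $w=0$ is trivial. Otherwise, we use $\delta/2-w\le\delta^2/(16w)$ together with

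$$\frac1x-\frac12\le\frac1{\mathrm e^x-1},\qquad \frac1x+\frac12\le\frac1{1-\mathrm e^{-x}}\qquad(x>0),$$

both of which restate $\coth(x/2)\ge2/x$.

If $t>t_0$, then $0\le\mathrm e^{\theta(y(t)-y_+)}-1\le\mathrm e^{\theta w}-1$ and

$$t'-t\le\frac\delta2-w-t_0\le\frac{\theta\delta^2}{16}\left(\frac1{\theta w}-\frac12\right)\le\frac{\theta\delta^2/16}{\mathrm e^{\theta w}-1}.$$

If $t<t_0$, then $0\le1-\mathrm e^{\theta(y(t)-y_+)}\le1-\mathrm e^{-\theta w}$ and

$$t-t'\le\frac\delta2-w+t_0\le\frac{\theta\delta^2}{16}\left(\frac1{\theta w}+\frac12\right)\le\frac{\theta\delta^2/16}{1-\mathrm e^{-\theta w}}.$$

This proves the first inequality. Applying it to $t\mapsto-y(-t)$ gives the second.

For (b), the first factor is zero or has the sign opposite to $t$. Its absolute value is at most $|t|\varphi'(x)+Bt^2/2$. The product is therefore at most

$$\big(|t|\varphi'(x)+Bt^2/2\big)(\delta/2-|t|).$$

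The claim follows from $|t|(\delta/2-|t|)\le\delta^2/16$ and $t^2(\delta/2-|t|)\le\delta^3/54$. $\square$

*Step 1: Summing over the users.* Put $r=L/L^\star=\mathrm e^u$ and $\beta=L^{(\min)}/(L^{(\min)}-a\zeta^{(\min)})\ge1$. The quantities

$$t_n(h)=\frac{\beta l_n(h)}{L(h)},\qquad t_n'(h)=\frac{\beta l_n^\star(h)}{L(h)}$$

lie in $I=[-\beta\zeta^{(\min)}/L^{(\min)},\ \beta\zeta^{(\max)}/L^{(\min)}]$, which has length $\delta$.

Define $y(t)=a^{-1}\ln(1+at/\beta)$ on $I$, and extend it continuously by constants outside $I$. On $I$ we have $0<y'(t)=1/(\beta+at)\le1$. Moreover,

$$\frac1a\ln\frac{m_n}{p}=u+y(t_n),\qquad \frac{l_n-l_n^\star}{L^\star}=\frac r\beta(t_n-t_n').$$

The second expression sums over $n$ to $r-1$. Applying Lemma 1 to $F(\cdot-\hat y)$, for any constant $\hat y$, and summing over $n$ therefore gives

$$\langle(r-1)F(u)\rangle\le\frac1\beta\sum_n\Big\langle r\big[F(u)-F(u+y(t_n)-\hat y)\big](t_n-t_n')\Big\rangle.\tag{13}$$

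*Step 2: Moments.* Let $M(\theta)=\langle r^\theta\rangle$. Use (13) with $F(x)=\mathrm e^{\theta x}$ and with $F(x)=-\mathrm e^{-\theta x}$. Lemma 3(a), $\beta\ge1$, and $N\delta^2/16=\sigma^2$ give

$$M(\theta+1)-M(\theta)\le\sigma^2\theta\,M(\theta+1),\qquad\theta\ge a,\tag{14}$$

$$M(-\theta)-M(1-\theta)\le\sigma^2\theta\,M(1-\theta),\qquad\theta\ge0.\tag{15}$$

The case $\theta=0$ of (15) is (13) with $F=-1$. The function $\Lambda=\ln M$ is convex and $\Lambda(0)=0$.

*Step 3: Upper tail.* Put $b=a\sigma^2+t$. We may assume $b<1$, since $\rho<1$. Let $\theta=b/\sigma^2>a$. For $0\le s\le\theta$ and $\bar s=\max\{s,a\}$, convexity and (14) imply

$$\Lambda'(s)\le\Lambda(\bar s+1)-\Lambda(\bar s)\le-\ln(1-\sigma^2\bar s).$$

The event $\rho\ge b$ is the event $r\ge1/(1-b)$, so its weight is at most $(1-b)^\theta M(\theta)$. The logarithm of this bound is at most

$$\int_0^\theta\ln\frac{1-b}{1-\sigma^2\bar s}\,ds\le-\int_0^\theta(b-\sigma^2\bar s)\,ds=-\frac{b^2-a^2\sigma^4}{2\sigma^2}\le-\frac{t^2}{2\sigma^2}.$$

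*Step 4: Lower tail.* For $s\ge0$, convexity and (15) give

$$-\Lambda'(-s)\le\Lambda(-s-1)-\Lambda(-s)\le\sigma^2(s+1).\tag{16}$$

Hence $\Lambda(-\theta)\le\sigma^2(\theta^2/2+\theta)$ for $\theta\ge0$. If $\rho\le-a\sigma^2-t$, then $u\le\rho\le-\sigma^2-t$. By Markov's inequality, this event has weight at most $\exp(-\theta t+\sigma^2\theta^2/2)$. Taking $\theta=t/\sigma^2$ completes the proof of (8).

Finally, (9) follows because any set containing $h$ has weight at least $\mu(h)$. $\square$

### C. Proof of Theorem 2

We use the following standard facts [15, Lemma 2.4], [16, Prop. 3.5.1]. For a 1-Lipschitz function $\psi$, the function

$$f(x)=\int_0^1\mathbb E\,\psi'\big(sx+\sqrt{1-s^2}\,Z\big)\,ds$$

solves $xf(x)-f'(x)=\psi(x)-\mathbb E\psi(Z)$. It satisfies $|f'|\le1$, and $f'$ is 2-Lipschitz. The formula shows that $|f|\le1$ and that $f$ is nondecreasing when $\psi$ is convex.

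Set $\varphi(x)=f(x/\sigma)$, so that

$$\sigma\big(\langle\psi(u/\sigma)\rangle-\mathbb E\psi(Z)\big)=\langle u\varphi(u)-\sigma^2\varphi'(u)\rangle.\tag{17}$$

The function $F=\varphi-1$ is nonpositive and nondecreasing, hence admissible. By (13) and Lemma 3(b) with $B=2/\sigma^2$,

$$\langle(r-1)(\varphi(u)-1)\rangle\le\sigma^2\langle r\varphi'(u)\rangle+\frac{8\delta}{27}M(1).$$

Since $r-1-u\ge0$ and $|\varphi|\le1$, we also have

$$u\varphi(u)\le(r-1)(\varphi(u)-1)+2(r-1)-u.$$

Using $|\varphi'|\le1/\sigma$, we conclude that (17) is at most

$$\sigma\langle|r-1|\rangle+\frac{8\delta}{27}M(1)+2\big(M(1)-1\big)-\langle u\rangle.\tag{18}$$

Let $\kappa=1/(1-a\sigma^2)\le9/8$, so that $\kappa-1\le9a\sigma^2/8$. By (14), $M(a+1)/M(a)\le\kappa$. Since $\Lambda$ is convex and $a\ge1$, this implies $M(1)\le\kappa$ and $M(2)\le\kappa M(1)$. By (15), $M(1)\ge1$. Therefore,

$$\langle(r-1)^2\rangle\le1-(2-\kappa)M(1)\le\kappa-1.$$

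Furthermore, (16) at $s=0$ gives $-\langle u\rangle\le\sigma^2$. Thus (18) is at most

$$\sigma^2\sqrt{9a/8}+\frac\delta3+\frac94a\sigma^2+\sigma^2\le\frac\delta3+5a\sigma^2.$$

Dividing by $\sigma$ proves (10). $\square$

## Appendix II: Worst-Case Demand Curves

### A. Proof of Lemma 2

*Step 1: Storage schedules.* Put $w_{-i}=w_i$. Divide the horizon into blocks labeled $k,k-1,\dots,-k$ in chronological order, with $w_i$ time-slots in block $i$. Define

$$E_i=\Delta\sum_{j=i}^kjw_j,\qquad -k\le i\le k+1.$$

Then $E_i=E_{1-i}\ge0$ and $E_{k+1}=E_{-k}=0$. By (12), the monotonicity of the weights, and symmetry,

$$E_i\le V\Delta\min\{w_i,w_{i-1}\},\qquad -k<i\le k.$$

Hence the rates $S_i^+=E_i/w_i$ and $S_i^-=E_{i+1}/w_i$ satisfy

$$0\le S_i^\pm\le V\Delta,\qquad S_i^+-S_i^-=i\Delta.\tag{19}$$

Form two groups of $G$ users, labeled 0 and 1. In each time-slot of block $i$, every user in group $i\bmod2$ charges $S_i^+/G$, and every user in the other group discharges $S_i^-/G$. A battery that charges in block $i$ reaches the level $E_i/G$ and is empty again at the end of block $i-1$. There is no discharging in the first block and no charging in the last.

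Choose a common capacity and charging limit large enough for these schedules. If $N$ is odd, the remaining user has zero consumption and an idle battery.

*Step 2: Consumption profiles.* Write $C(x)=Kx^a$, $L_i=L_0+i\Delta$, and $\bar l=(\zeta^{(\max)}-\zeta^{(\min)})/2$. For $-k\le i\le k+1$, put

$$X_i=L_0+(i-\tfrac12)\Delta,\qquad b_i=\bar l+\frac{(i-\frac12)\Delta}{2G},\qquad \lambda_i=C(X_i)+C'(X_i)b_i.$$

By (19), $k\le V$, so $(k+\frac12)\Delta\le G\zeta/2$. Thus $|b_i|\le\zeta$ and $X_i\ge(2a-1)N\zeta$. In particular, $\lambda_i=KX_i^{a-1}(X_i+ab_i)$ is strictly increasing in $i$.

In block $i$, we prescribe the following loads for the charging and the discharging users, respectively:

$$l_i^+=\frac{\lambda_i-C(L_i)}{C'(L_i)},\qquad l_i^-=\frac{\lambda_{i+1}-C(L_i)}{C'(L_i)}.\tag{20}$$

Their consumptions are accordingly $e_i^+=l_i^+-S_i^+/G$ and $e_i^-=l_i^-+S_i^-/G$.

For $x\in[X_i,X_{i+1}]$,

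$$\left|\ln\frac{C'(x)}{C'(L_i)}\right|\le\frac{(a-1)\zeta/2}{(2a-1)N\zeta}\le\frac1{4N},$$

so $|C'(x)/C'(L_i)-1|\le1/(2N)$. The mean value theorem now gives

$$l_i^+=b_i-\frac\Delta2+\varepsilon_i^+,\qquad l_i^-=b_{i+1}+\frac\Delta2+\varepsilon_i^-,\qquad|\varepsilon_i^\pm|\le\frac\zeta N.$$

Using (19), we obtain $e_i^\pm=\bar l\mp T_i+\varepsilon_i^\pm$, where

$$T_i=\frac\Delta2+\frac{\Delta}{4G}+\frac{S_i^++S_i^-}{2G}\le\frac\zeta2-\frac{3\zeta}{4G}.$$

It follows that

$$-\zeta^{(\min)}\le e_i^+\le l_i^+<l_i^-\le e_i^-\le\zeta^{(\max)}.$$

Both the proposed schedules and the idle schedules are therefore feasible.

Set the passive load in block $i$ to $L_0-G(e_i^++e_i^-)$. This is positive and within $\zeta$ of $L_0-2G\bar l$. Idle batteries give the load $L_0$, which is the cooperative load by Jensen's inequality, since total energy is fixed. The proposed schedules give the load $L_i$ in block $i$.

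*Step 3: Equilibrium.* By (20), a user who charges in block $i$ has marginal price $\lambda_i$ throughout blocks $i$ and $i-1$. The other group has marginal price $\lambda_{k+1}$ in the first block. Hence $m_n(h)$ is nonincreasing in time and decreases only when the battery is empty. The same holds for the remaining user when $N$ is odd, whose marginal price is $C(L_i)$.

For any other feasible schedule, with load $\tilde l$ and charge levels $\tilde q$, summation by parts gives

$$\sum_hm_n(h)\big(\tilde l(h)-l_n(h)\big)=\sum_{h<H}\big(m_n(h)-m_n(h+1)\big)\big(\tilde q(h)-q_n(h)\big)\ge0.$$

Each user's expense is convex in their own load, because $2C'(L)+C''(L)l_n>0$ at all feasible loads. The profile is therefore an NE.

*Step 4: Uniqueness.* We use the usual monotonicity argument (cf. [1], [17]). In one time-slot, the Jacobian of $(m_n)_n$ with respect to $(l_n)_n$ has the quadratic form

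$$C'(L)\left[\|\mathbf z\|^2+(\mathbf 1^{\mathrm T}\mathbf z)^2+\frac{a-1}{L}(\mathbf l^{\mathrm T}\mathbf z)(\mathbf 1^{\mathrm T}\mathbf z)\right].$$

At all feasible loads, $(a-1)\|\mathbf l\|/L\le1$, so this form is at least $\frac34C'(L)\|\mathbf z\|^2$. The marginal price map is thus strictly monotone in the loads. Adding the first-order conditions of two equilibria shows that their loads coincide. $\square$

### B. Proof of Theorem 3

Take $\Delta=\zeta/2$, so that $V=G/2-2\sim N/4$. Define

$$A=\frac{H}{3+\sqrt{2\pi V}},\qquad \omega_i=\prod_{j=0}^{i-1}\left(1-\frac jV\right).$$

We claim that Lemma 2 applies for every integer $k$ such that

$$1\le k\le V/2,\qquad k(k+1)\le2(V-k)\ln A.\tag{21}$$

The inequalities $-x/(1-x)\le\ln(1-x)\le-x$ give, for $0\le i\le k$,

$$\exp\left(-\frac{i(i+1)}{2(V-i)}\right)\le\omega_{i+1}\le\exp\left(-\frac{i(i+1)}{2V}\right).\tag{22}$$

In particular, $A\omega_{k+1}\ge1$ and $\sum_{i=1}^k\omega_i\le1+\sqrt{\pi V/2}$.

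Set $w_i=\lfloor A\omega_i\rfloor$ for $1\le i\le k$, and $w_0=H-2\sum_{i=1}^kw_i$. Then $w_0\ge A\ge w_1\ge\dots\ge w_k\ge1$. Since $j\omega_j=V(\omega_j-\omega_{j+1})$,

$$\sum_{j=i}^kjw_j\le VA(\omega_i-\omega_{k+1})\le V(A\omega_i-1)\le Vw_i.$$

This proves the claim.

Under the hypotheses of the theorem, $A\to\infty$. Choose

$$k=\left\lfloor\min\left\{\sqrt{(V/2)\ln A},\ V^{2/3}\right\}\right\rfloor.$$

Then (21) holds eventually, $k/\sqrt V\to\infty$, and $k=o(N)$. By (22), uniformly for $i/\sqrt V$ in any bounded set,

$$\frac{w_{|i|}}{H}\ge\frac{1-o(1)}{\sqrt{2\pi V}}\exp\left(-\frac{i^2}{2V}\right).$$

The distribution of $i/\sqrt V$ therefore gives every bounded interval at least its Gaussian mass in the limit. As the total mass is one, this implies weak convergence. The first assertion follows from $\Delta\sqrt V\sim\zeta\sqrt N/4$.

Since $k=o(N)$, (11) gives $L(h)/L_0\to1$ uniformly. Hence $\sigma\sim\zeta\sqrt N/(4L_0)\to0$, and both $u(h)$ and $\rho(h)$ equal $(1+o(1))(L(h)-L_0)/L_0$. Thus $u/\sigma$ converges weakly to $Z$. It is uniformly integrable by Theorem 1, which proves the second assertion. $\square$

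### C. Proof of Theorem 4

*Lower bounds:* Lemma 2 produces the peak excess $k\Delta$.

For (a), take $\Delta=\zeta/2$ and define $A$ as in Appendix II-B. If $A<\mathrm e$, then $H=O(\sqrt N)$. In this case choose

$$k=\min\{\lfloor(H-1)/2\rfloor,\lfloor\sqrt V\rfloor\},\qquad w_1=\dots=w_k=1,\qquad w_0=H-2k.$$

Condition (12) holds and $k=\Omega(H)$. If $A\ge\mathrm e$, then $k=\lfloor\min\{\sqrt{(V/2)\ln A},V/2\}\rfloor$ satisfies (21). It has the required order because $\ln A=\Theta(\ln(2+H/\sqrt N))$.

For (b), fix $\varepsilon\in(0,1)$. Take $\Delta=(1-\varepsilon)\zeta$, $k=\lfloor(H-1)/2\rfloor$, and $w_1=\dots=w_k=1$. Here $V$ grows linearly in $N$ and $k^2=o(N)$, so (12) holds eventually.

For (c), take $\Delta=\zeta/2$ and $k=\lfloor(1-\varepsilon)\sqrt{2V\ln A}\rfloor$. Then $k=o(V)$, so (21) holds eventually, and $\ln A\sim\ln(H/\sqrt N)$.

Letting $\varepsilon\to0$ gives the constants in (b) and (c).

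*Upper bounds:* Consider an NE of a flat instance with positive peak excess, and take $L^{(\min)}=\min\{L_0,\min_hL(h)\}$. Since $|L(h)-L_0|\le N\zeta\le L_0/2$, condition (11) implies

$$\delta\le\frac{4\zeta}{L_0}\le\frac2{aN},\qquad a\sigma^2\le\frac\delta8\le\sigma\le\frac1{2\sqrt N}.\tag{23}$$

Put $\delta'=\delta L_0/L^{(\min)}\in[\delta,2\delta]$ and $\hat\rho=\max_h\rho(h)$. The peak excess equals $\hat\rho\max_hL(h)$.

Order the time-slots by decreasing $u(h)$. Let $\mathcal T$ consist of the time-slots before the first drop larger than $\delta$, or of all time-slots if there is no such drop.

The function $y$ of Appendix I-B has a range of length at most $\delta$. Take $y_+$ from Lemma 3(a) with $\theta=a$. There is then a threshold $x_0$ such that, for every user $n$,

$$u(h)+y(t_n(h))-y_+>x_0\quad\Longleftrightarrow\quad h\in\mathcal T.$$

The function $\mathrm e^{ax}\mathbf 1\{x>x_0\}$ is admissible. Applying Lemma 1 to its translate by $y_+$ gives

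$$\sum_{h\in\mathcal T}\mathrm e^{a(u(h)+y(t_n(h))-y_+)}\big(l_n(h)-l_n^\star(h)\big)\le0.$$

We may therefore repeat the derivation of (14), with $\theta=a$ and all sums restricted to $\mathcal T$. This yields

$$\sum_{h\in\mathcal T}r(h)^{a+1}\left(1-\frac1{r(h)}\right)\le a\sigma^2\sum_{h\in\mathcal T}r(h)^{a+1}.$$

Both $r^{a+1}$ and $1-1/r$ increase with $r$. By Chebyshev's sum inequality, the unweighted mean of $1-1/r$ over $\mathcal T$ is also at most $a\sigma^2$. Consecutive values of $1-1/r=1-\mathrm e^{-u}$ in $\mathcal T$ differ by at most $\delta'$. Hence

$$\hat\rho\le a\sigma^2+\frac{(|\mathcal T|-1)\delta'}2\le\frac{H\delta'}2.\tag{24}$$

Now suppose $H\ge\sqrt N$, and set $j=\lceil\sqrt N\rceil$, so that $(j-1)\delta'\le8\sigma$. If $|\mathcal T|<j$, the first inequality in (24) gives $\hat\rho\le9\sigma$. Otherwise, at least $j$ time-slots satisfy $1-1/r\ge\hat\rho-8\sigma$. Their total weight is at least $\sqrt N/H$, and we can apply (8) whenever $\hat\rho-8\sigma>a\sigma^2$. In every case,

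$$\hat\rho\le\sigma\left(9+\sqrt{2\ln(H/\sqrt N)}\right).\tag{25}$$

Part (a) follows from (23)–(25), the bound $\max_hL(h)\le3L_0/2$, and the trivial bound $N\zeta$ on the peak excess.

In parts (b) and (c), we have $\ln H=o(N)$. Then (9) and (23) imply $L(h)/L_0\to1$, uniformly over time-slots and instances. Consequently, $\delta'\sim\zeta/L_0$ and $\sigma\sim\zeta\sqrt N/(4L_0)$. Substituting into (24) proves (b), and substituting into (25) proves (c). $\square$
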